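# The logarithmic time cost of distance-based docking under bounded measurement errors

Claude

*Autonomous unpublished manuscript*

*Abstract*— In this paper we determine how much time an agent loses because it measures only its distance to a static target. The agent is a saturated discrete-time integrator in $\mathbb R^n$, $n\ge2$, with exact odometry and steps of length at most $V$. A distance $d$ is measured with an arbitrary error of known size at most $\delta+\epsilon d$. Let $D$ be the initial distance and $\Delta_D=\delta+\epsilon D$. For $\epsilon\le10^{-3}/\sqrt n$, we give a least-square scheme that docks within $10^3\sqrt n(\delta+\epsilon V)$ of the target. Its delay over straight flight, in units of length, is $O(nV\ln n+n^{3/2}\Delta_D\ln(D/\Delta_D))$. Conversely, if $D\ge10^3n^2\Delta_D$, every control law, even a randomized one, has worst-case expected delay $\Omega(nV+n^{3/2}\Delta_D\ln(D/\Delta_D))$ by the time it has halved the distance. The factor $\ln n$ disappears for docking radii of at least $nV$. For bounded, i.i.d., zero-mean additive errors, the expected delay can be bounded independently of $D$.

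## I. INTRODUCTION

A mobile agent without a positioning service can often still measure its own displacement and its distance to a beacon. One distance gives no direction. To find the beacon the agent must move sideways, and when its speed is limited, every sideways motion postpones its arrival. In this paper we ask how large this delay has to be.

Early works treated localization alone. Dandach et al. [2] used a gradient estimator and Fidan et al. [3] a least-square one, both along *persistently exciting* trajectories. Shames et al. [4] closed the loop for circumnavigation, where the desired motion supplies the excitation.

Docking is harder, since excitation now competes with the control objective. Fidan et al. [5] reconciled the two by scaling a periodic probing signal with the measured distance. Nguyen and Xie [1] brought this design to discrete time with input saturation, used least squares with covariance resetting, and proved boundedness. Convergence of a related scheme was proved in [6]. These results concern stability and do not identify the best achievable docking time.

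Travel cost has been studied in robotics and computational geometry. Taylor and LaValle [7] bounded path lengths for navigation by signal intensity. The closest work that we know is by Cabello and Giannopoulos [8]. For distances known within a factor $c$, they found a path at most $(12c)^{n+1}$ times longer than the straight one, and proved a lower bound of roughly $(c/16)^{n-1}$. These bounds leave the case of an accurate sensor open.

Two questions therefore remain: how little time can be lost, and what excitation achieves this? For a static target, exact odometry and a known error bound, we show that the minimax delay has order

$$nV+n^{3/2}\Delta_D\ln(D/\Delta_D).$$

This holds with universal constants when $D\ge10^3n^2\Delta_D$ and the docking radius lies between $\max\{nV,10^3\sqrt n(\delta+\epsilon V)\}$ and $D/2$. With additive errors the delay is thus logarithmic in $D$, whereas uniform persistent excitation makes it linear. Our law probes at an angle that first shrinks and then grows again near the target. The constants are large and have not been optimized.

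We use the squared-distance regression of [1]. The idea that a small loss limits the information gathered is familiar from linear bandits on the sphere [9]. The exponent $3/2$ also occurs in the search for a hyperplane; see Nazarov's Gaussian argument in [10], and [11]. Our lower bound must in addition handle adaptive observations and all time scales within one error budget.

Section II describes the model, the estimator and the control law. Section III bounds the delay from above, and Section IV from below. Section V concludes.

## II. PROPOSED SYSTEM

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

### A. Model of the agent and the sensor

The agent moves in $\mathbb R^n$, $n\ge2$, according to

$$p_{k+1}=p_k+\tau u_k,\qquad \|u_k\|\le v_M,\qquad p_0=0 .$$

Put $V=\tau v_M$. The displacements $\phi_k=p_k-p_{k-1}$ are known exactly. The target $q$ is static, $d_k=\|p_k-q\|$, and $D=d_0$. The readings satisfy

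$$|y_k-d_k|\le\Delta(d_k),\qquad \Delta(d)=\delta+\epsilon d, \tag{1}$$

where $\delta,\epsilon\ge0$ are known and not both zero. We write $\Delta_D=\Delta(D)$. A *law* chooses $u_k$ as a measurable function of $y_0,\dots,y_k$ and, possibly, an independent random seed.

**Definition II.1.** For $0<r<D$, let $K_r$ be the first $k$ with $d_k\le r$, or $\infty$ if there is none. The *delay* is $R_r=VK_r-(D-r)$.

Thus $R_r/v_M$ is the time lost relative to straight flight at full speed.

**Definition II.2.** The *excess* at time $k$ is $E_k=kV+d_k-D$. The excess of a time interval is the increase of $E_k$ over it.

By the triangle inequality $E_k$ is nondecreasing. Hence

$$E_k\le R_r\quad(k\le K_r),\qquad R_r\le E_{K_r-1}+V\quad(K_r<\infty). \tag{2}$$

### B. Estimator

Two readings $y',y''$ taken at $p',p''$ give the signals

$$\phi=p''-p',\qquad \zeta=\tfrac12\left(\|p''\|^2-\|p'\|^2-y''^2+y'^2\right). \tag{3}$$

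For exact readings, $\zeta=q^\top\phi$. The motion is divided into *stages*. Each stage contains $n$ straight legs with linearly independent directions, and the endpoints of each leg give one pair (3). The new estimate $\hat q$ minimizes $\sum(\zeta-\hat q^\top\phi)^2$ over these $n$ pairs, and so solves all $n$ equations. Older data are discarded, which plays the role of covariance resetting.

### C. Control law

We use two maneuvers, both starting at the current position $p$.

**Definition II.3.** A *star* with arm $h$ moves a distance $h$ along each coordinate axis and back, using $\lceil h/V\rceil$ steps each way. The outward legs are used for estimation.

**Definition II.4.** Let $\ell$ be a multiple of $V$ and $0<a\le1$. Complete $b_1=(\hat q-p)/\|\hat q-p\|$ to an orthonormal basis $b_1,\dots,b_n$. A *sweep* with leg $\ell$ and opening $a$ flies a distance $\ell$ at full speed in each of the directions

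$$w_1=b_1,\qquad w_j=\sqrt{1-a^2}\,b_1+ab_j\quad(2\le j\le n).$$

Set

$$A=10^6,\qquad H(y)=nV+n^{3/2}\Delta(y),\qquad r_0=10^3\sqrt n\,\Delta(V).$$

Before every stage, the agent halts for good if its reading is at most $r_0/2$. Otherwise it proceeds through two phases.

*Cruise.* Let $Y_i$ be the reading at the start of stage $i=0,1,\dots$. The cruise lasts as long as $Y_i\ge AH(Y_i)$. With $t_0=AH(Y_0)$, put

$$T_i=\min\{2^it_0,Y_i\},\qquad \ell_i=V\left\lfloor\frac{T_i}{8nV}\right\rfloor,\qquad a_i^2=\frac{\sqrt n\,\Delta(Y_i)}{\ell_i}. \tag{4}$$

Stage $0$ is a star with arm $\ell_0$. Stage $i\ge1$ is a sweep with leg $\ell_i$ and opening $a_i$.

*Final approach.* Every later stage, with initial reading $y$, is a star with arm

$$h=\min\{y/4,\ V+25\sqrt n\,\Delta(y)\},$$

followed by a straight flight to $\hat q$ in the fewest possible steps.

## III. UPPER BOUNDS ON THE DELAY

In this section we assume $\epsilon\le10^{-3}/\sqrt n$.

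### A. Accuracy and cost of one stage

**Lemma 1.** *Suppose that a reading $y>r_0/2$ is taken at true distance $d$, and that a stage starts there.*

i. *We have $d\ge r_0/3$ and $\sqrt n\,\Delta(d)\le d/250$. Both $y/d$ and $\Delta(y)/\Delta(d)$ lie in $[0.99,1.01]$.*

ii. *A star with $h\le d/2$ yields $\|\hat q-q\|\le5\sqrt n\,d\Delta(d)/h$. A sweep with $n\ell\le0.13d$ yields $\|\hat q-q\|\le10\sqrt n\,d\Delta(d)/(a\ell)$.*

iii. *If such a sweep starts from an estimate with $\|\hat q-q\|\le\varrho d$, $\varrho<1$, its excess is at most $5n\ell(\varrho^2+a^2)$.*

*Proof.*

i. By (1), $d\ge(y-\delta)/(1+\epsilon)\ge r_0/3$. Hence $\sqrt n\,\Delta(d)\le10^{-3}(r_0+d)\le d/250$, and the ratio bounds follow.

ii. Every point of the maneuver has distance $d'\le1.5d$ from $q$. Its reading satisfies

$$|y'^2-d'^2|\le1.5\Delta(d)\,\big(3d+1.5\Delta(d)\big)\le5d\Delta(d).$$

Therefore every pair (3) obeys

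$$|\zeta-q^\top\phi|\le5d\Delta(d). \tag{5}$$

For a star, this bounds each coordinate of $\hat q-q$ by $5d\Delta(d)/h$. For a sweep, it bounds each $|w_j^\top(\hat q-q)|$ by $5d\Delta(d)/\ell$, and hence each $|b_j^\top(\hat q-q)|$ by $10d\Delta(d)/(a\ell)$.

iii. Let $\theta=(q-p)/d$ and $L=n\ell$. We have $\|b_1-\theta\|\le2\varrho$ and $\|w_j-b_1\|\le\sqrt2a$. With $\beta=2\varrho+\sqrt2a$, it follows that $w_j^\top\theta\ge1-\beta^2/2$. The final distance $d^+$ therefore satisfies

$$(d^+)^2\le d^2-2dL(1-\beta^2/2)+L^2=(d-L)^2+dL\beta^2 .$$

Since $d-L\ge0.87d$, we obtain $L+d^+-d\le0.58L\beta^2\le5L(\varrho^2+a^2)$. ∎

### B. Arbitrary bounded errors

**Theorem 1.** *Let $\epsilon\le10^{-3}/\sqrt n$ and $r_0\le r<D$. For all readings satisfying (1), the law of Section II halts within $r_0$ of the target, and*

$$R_r\le C\left(\Lambda nV+n^{3/2}\Delta_D\ln\frac D{\Delta_D}\right),$$

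*where $\Lambda=1$ if $r\ge nV$, and $\Lambda=\ln n$ otherwise.*

*Proof.* If the agent halts, its distance is at most $(r_0/2+\delta)/(1-\epsilon)\le r_0$.

Write $\mathcal L=\ln(D/\Delta_D)$, which exceeds $1$ because $\Delta_D\le D/500$. We shall twice use the following fact. If $x_1,x_2,\ldots\in[r_0/3,D]$ and $x_{j+1}\le0.97x_j$, then

$$\sum_j\Delta(x_j)\le C\Delta_D\mathcal L. \tag{6}$$

Indeed, $\sum\epsilon x_j\le34\epsilon D$. If $\delta>0$, there are at most $1+34\ln(D/\delta)$ terms, and $\delta\ln(D/\delta)\le\Delta_D\mathcal L$ because $x\ln(D/x)$ increases on $(0,D/e]$.

*Progress during the cruise.* Let $D_i$ be the true distance at the start of stage $i$, so that $D_1=D_0=D$. We show by induction that $D_i$ is nonincreasing. Suppose that this holds up to a cruise stage $i$. Lemma 1(i) gives $Y_i\le1.03Y_j$ for $j\le i$, so $T_i\ge AH(Y_i)/1.03$. Consequently

$$T_i/16\le n\ell_i\le T_i/8\le0.13D_i,\qquad a_i^2\le17/A, \tag{7}$$

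and likewise for the earlier stages. For $i\ge1$ we have $T_i\le2T_{i-1}$, and (7) gives

$$D_i\ge0.87D_{i-1},\qquad \ell_i\le4\ell_{i-1},\qquad \Delta(Y_{i-1})\le1.2\Delta(Y_i). \tag{8}$$

Thus $a_{i-1}\le2.2a_i$. By Lemma 1(ii), stage $i-1$, whether a star or a sweep, delivers an estimate with

$$\|\hat q-q\|\le11a_{i-1}D_{i-1}\le28a_iD_i<D_i .$$

So sweep $i$ is well defined. By Lemma 1(iii) and (7), its excess is at most

$$4000\,n\ell_ia_i^2=4000\,n^{3/2}\Delta(Y_i)\le n\ell_i/2. \tag{9}$$

Hence $D_{i+1}\le D_i-n\ell_i/2$, which completes the induction.

*Cost of the cruise.* Stage $0$ has excess $2n\ell_0\le CH(D)$. A sweep with $T_i=2^it_0$ has $2^it_0\le1.01D$, so there are at most $C\mathcal L$ such sweeps. Every other sweep has $T_i=Y_i$, and then

$$D_{i+1}\le D_i-Y_i/32\le0.97D_i. \tag{10}$$

By (6) and (9), the cruise is finite and has total excess at most $C(nV+n^{3/2}\Delta_D\mathcal L)$.

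*Final approach.* Its first reading obeys $y<AH(y)$, so its first distance is at most $\min\{D,CH(D)\}$. Consider one of its stages, starting at distance $d$.

- If $h<y/4$, then $d\ge3V$. By Lemma 1(ii), the new distance is at most $d/4$.
- If $h=y/4$, then $y/4\le V+25y/240$ by Lemma 1(i), so $d\le7V$. The new distance is at most $21\sqrt n\,\Delta(d)$. This is at most $d/4$ and less than $r_0/3$, so the agent then halts, by Lemma 1(i).

In either case the excess is at most $V$ times the number of steps, and so at most

$$C\big(nV+n^{3/2}\Delta(d)+d\big). \tag{11}$$

The terms $d$ sum to at most $CH(D)$, and the terms $n^{3/2}\Delta(d)$ are covered by (6). The term $nV$ is absorbed by $d$ whenever $d\ge nV$. At most $2+\log_4n$ stages start with $d<nV$, and none of them starts before $K_r$ if $r\ge nV$. Summing over the stages that start before $K_r$ and using (2) proves the claim. ∎

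### C. Independent errors

When the errors average out, a narrower sweep removes the dependence on $D$.

**Theorem 2.** *Let $\epsilon=0$, and let the errors $y_k-d_k$ be i.i.d., with zero mean and magnitude at most $\delta$. There is a law that halts within $r_0$ of the target and satisfies, for all $r_0\le r<D$,*

$$\mathbb E R_r\le C\,(nV+n^{3/2}\delta)\ln n .$$

*Proof.* Now $H$ is constant and $T_i\ge t_0=AH$. Put $g_i=(t_0/T_i)^{1/4}\le1$. We modify the sweeps in two ways. The opening becomes $g_ia_i$. On each leg, with $M_i=\lfloor\ell_i/2V\rfloor$, we average the pairs (3) formed from the samples after steps $k$ and $k+M_i$ of that leg, for $1\le k\le M_i$.

These pairs share a baseline of length $M_iV\ge\ell_i/3$. If their reading errors are $\xi',\xi''$, then

$$\zeta-q^\top\phi=d'\xi'-d''\xi''+\tfrac12(\xi'^2-\xi''^2).$$

Given the history at the start of the stage, these quantities are independent, have zero mean, and obey (5). Also $M_i\ge T_i/(48nV)\ge g_i^{-4}$. Let $\varrho_iD_i$ be the error of the estimate delivered by stage $i$. The proof of Lemma 1(ii) gives

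$$\varrho_i\le30a_i/g_i,\qquad \mathbb E[\varrho_i^2\mid\text{history}]\le\frac{900a_i^2}{g_i^2M_i}\le900a_i^2g_i^2 .$$

The sure bound and the last bound also hold for stage $0$, where $g_0=1$ and $\varrho_0\le11a_0$.

Moreover $(a_i/g_i)^2\le16H/\sqrt{T_it_0}\le16/A$, so $\varrho_i\le0.12$. By Lemma 1(iii), every sweep still has excess at most $n\ell_i/2$. Thus (7), (8) and (10) hold surely. Using (8), the same lemma bounds the excess of sweep $i$ by

$$27n\ell_{i-1}\varrho_{i-1}^2+5n^{3/2}\delta g_i^2 .$$

The expected excess of all sweeps is therefore at most $Cn^{3/2}\delta\,\mathbb E\sum_ig_i^2$. Stages with $T_i=2^it_0$ have $g_i^2=2^{-i/2}$. The others have $g_i^2=\sqrt{t_0/Y_i}\le1$, and their sum is dominated by a geometric series by (10). So $\sum_ig_i^2\le C$.

Stage $0$ costs at most $CH$. The final approach starts at distance at most $CH$, and all its stages but the last start at distance at least $\max\{3V,r_0/3\}\ge H/n$. It therefore has at most $C\ln n$ stages, each of excess at most $CH$ by (11). The claim follows from (2). ∎

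## IV. LOWER BOUND ON THE DELAY

For a target $q=D\theta$ with $\|\theta\|=1$, the squared distance $D^2+\|p_k\|^2-2D\theta^\top p_k$ is affine in $\theta$. We therefore begin with observations of $\theta^\top p_k$. Define the loss of step $k$ as $\lambda_k=V-\theta^\top\phi_k$. Since $\|\phi_k\|\le V$ and $d_N\ge D-\theta^\top p_N$,

$$\|\phi_k-V\theta\|^2\le2V\lambda_k,\qquad E_N\ge\sum_{k=1}^N\lambda_k. \tag{12}$$

We use the Gaussian correlation inequality [12]: if $\mu$ is a centered Gaussian measure on $\mathbb R^N$, and $S,S'$ are closed convex sets symmetric about the origin, then $\mu(S\cap S')\ge\mu(S)\mu(S')$.

### A. One time scale

**Lemma 2.** *Let $\sigma>0$, $G=n^{3/2}\sigma$, and let $N\ge1$ satisfy $NV\ge4G$. There is a random sequence $\eta_1,\dots,\eta_N$ with $|\eta_k|\le\sigma(k/N)^{1/8}$ that has the following property. Let $\theta$ be uniform on the unit sphere and independent of $\eta$. Let each $\phi_k$, with $\|\phi_k\|\le V$, be any measurable function of $z_1,\dots,z_{k-1}$, where $z_k=\theta^\top p_k+\eta_k$. Then*

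$$W=\sum_{k=1}^N\sqrt{k/N}\,\lambda_k$$

*exceeds $e^{-50}G$ with probability at least $1/2$.*

*Proof.* We take $\eta$ to be a Gaussian sequence conditioned to be small. We then show that, for the unconditioned sequence, a small $W$ is much less likely than the conditioning event.

*Step 1: the errors.* Let $B$ be a standard Brownian motion, $s_k=\sqrt{k/N}$, and $\bar\eta_k=\sqrt n\,\sigma B(s_k)$. Optional stopping of the martingale $e^{\pi^2t/8x^2}\cos(\pi B(t)/2x)$ gives

$$\mathbb P\Big(\sup_{t\le1}|B(t)|\le x\Big)\ge e^{-\pi^2/8x^2}\qquad(x>0).$$

For $i\ge0$, let $S_i$ be the event that $|B(s_k)|\le2^{-i-1}/\sqrt n$ whenever $s_k\le16^{-i}$. By Brownian scaling, $\mathbb P(S_i)\ge\exp(-\pi^2n4^{1-i}/8)$. The correlation inequality gives, for $S=\bigcap_iS_i$,

$$\mathbb P(S)\ge e^{-2\pi^2n/3}\ge e^{-7n}. \tag{13}$$

On $S$ we have $|\bar\eta_k|\le\sigma s_k^{1/4}$. Let $\eta$ be $\bar\eta$ conditioned on $S$.

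Until the last line of the proof we use the unconditioned errors $\bar\eta$, and write $\bar{\mathbb P}$ for the resulting probability. Their increments are independent, with variances

$$v_k=n\sigma^2(s_k-s_{k-1})\ge\frac{n\sigma^2}{2Ns_k}. \tag{14}$$

For $X\in\mathbb R^n$ and $z_0=0$, define

$$f_X(z)=\prod_{k=1}^N\frac1{\sqrt{2\pi v_k}}\exp\left(-\frac{(z_k-z_{k-1}-X^\top\phi_k(z))^2}{2v_k}\right).$$

This is a probability density, because $\phi_k$ depends only on earlier observations. Given $\theta$, the observations have density $f_\theta$.

*Step 2: a perturbed target.* Put $\rho^2=G/(NV)\le1/4$. Given $\theta$, let $\chi$ be uniform in the ball of radius $\rho$ in $\theta^\perp$, and set

$$\theta'=\sqrt{1-\|\chi\|^2}\,\theta+\chi,\qquad m=\mathbb E\sqrt{1-\|\chi\|^2},\qquad X=\theta'/m .$$

Then $m^2\ge3/4$ and $\mathbb E[X\mid\theta]=\theta$. The covariance of $\chi$ is $\rho^2/(n+1)$ times the projection onto $\theta^\perp$, and

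$$\operatorname{Var}\|\chi\|^2=\frac{4(n-1)\rho^4}{(n+3)(n+1)^2}\le\frac{\rho^4}n .$$

The function $\sqrt{1-x}$ is $3^{-1/2}$-Lipschitz on $[0,1/4]$, and the two terms of $\theta'$ are uncorrelated by symmetry. For fixed $z$, (12) therefore gives

$$\operatorname{Var}(X^\top\phi_k\mid\theta)\le\frac4{3n}\left(\frac{\rho^4V^2}3+2\rho^2V\lambda_k\right).$$

By (14), whenever $W=W(\theta,z)\le G$,

$$Q:=\sum_{k=1}^N\frac{\operatorname{Var}(X^\top\phi_k\mid\theta)}{2v_k}\le\frac4{3n^2\sigma^2}\left(\frac{G^2}3+2GW\right)\le4n .$$

Since $\ln f_X(z)$ is quadratic in $X$, we have $\mathbb E[\ln f_X(z)\mid\theta]=\ln f_\theta(z)-Q$. Jensen's inequality yields

$$f_\theta(z)\le e^{4n}\,\mathbb E[f_X(z)\mid\theta]\qquad\text{if }W(\theta,z)\le G. \tag{15}$$

*Step 3: a small loss locates the target.* Let $\hat\theta(z)=\sum s_k\phi_k/(V\sum s_k)$. By convexity, (12) and $\sum s_k\ge2N/3$,

$$\|\hat\theta(z)-\theta\|^2\le\frac{3W}{NV}=\frac{3W}G\rho^2. \tag{16}$$

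The law of $(\theta,\theta')$ is invariant under orthogonal maps, and any two unit vectors can be exchanged by such a map. The pair is therefore exchangeable. In particular, given $\theta'$, the projection of $\theta$ onto $\theta'^\perp$ is uniform in a ball of radius $\rho$. Thus $\theta$ lies in any prescribed ball of radius $\alpha\rho$ with conditional probability at most $\alpha^{n-1}$.

Take $\alpha^2=3e^{-50}$. By (15) and (16), and then conditioning on $\theta'$, which determines $X$,

$$\bar{\mathbb P}(W\le e^{-50}G)\le e^{4n}\,\mathbb E\int\mathbf 1\{\|\hat\theta(z)-\theta\|\le\alpha\rho\}f_X(z)\,dz\le e^{4n}\alpha^{n-1}.$$

Since $\alpha\le e^{-24}$ and $n-1\ge n/2$, this is at most $e^{-8n}$. By (13), the probability conditioned on $S$ is at most $e^{-n}\le1/2$. ∎

### B. All time scales

Call a sequence of measurable maps $F_k$ with $|F_k(d)-d|\le\Delta(d)$ a *sensor*. It produces the readings $y_k=F_k(d_k)$. The target and the sensor below are fixed in advance and do not depend on the agent's random seed.

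**Theorem 3.** *Let $D\ge10^3n^2\Delta_D$ and $0<r\le D/2$. For every law, which may be randomized and may know $D$, there are a target at distance $D$ and a sensor such that*

$$\mathbb E R_r\ge c\left(nV+n^{3/2}\Delta_D\ln\frac D{\Delta_D}\right).$$

*Proof.* Let $R^*$ be the supremum of $\mathbb ER_r$ over such targets and sensors. It dominates the average over any random choice of them. We take $q=D\theta$ with $\theta$ uniform, and condition on the seed.

*The sampling term.* Let the readings be exact and $k=\lfloor n/2\rfloor$. The reading $y_j$ is a function of $p_j$ and $\theta^\top p_j$. We can therefore choose orthonormal $b_1,\dots,b_k$ such that $p_j\in\operatorname{span}(b_1,\dots,b_j)$ and $b_j$ depends only on $\theta^\top b_1,\dots,\theta^\top b_{j-1}$. By rotation invariance and induction, $(\theta^\top b_j)_{j\le k}$ is distributed as the first $k$ coordinates of $\theta$.

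By Markov's inequality, its squared norm is less than $3/4$ with probability at least $1/3$. In that event $d_j>D/2$ for all $j\le k$, and $\theta^\top p_k\le\frac{\sqrt3}2kV$. By (2) and (12),

$$R^*\ge\tfrac13\Big(1-\tfrac{\sqrt3}2\Big)kV\ge nV/70. \tag{17}$$

*Construction of the sensor.* Put $\sigma=\Delta_D/16$, $G=n^{3/2}\sigma$, $N_j=256^j$, and

$$\mathcal J=\{j\in\mathbb Z:\ \max\{V,4G\}\le N_jV\le D/2\}.$$

For $j\in\mathcal J$, draw independent sequences $\eta^{(j)}$ from Lemma 2 with $N=N_j$. Extend them by zero to $k=0$ and $k>N_j$. Their sum $\xi_k$ satisfies

$$|\xi_k|\le\sigma\sum_{j:N_j\ge k}(k/N_j)^{1/8}\le2\sigma=\Delta_D/8 .$$

Define $F_k(d)=\sqrt{d^2-2D\xi_k}$ for $d\ge D/2$, and $F_k(d)=d$ otherwise. For $d\ge D/2$ the radicand is positive, and

$$|F_k(d)-d|\le2D|\xi_k|/d\le\Delta_D/2\le\Delta(d).$$

So $(F_k)$ is a sensor. For $k\le D/2V$ we have $d_k\ge D/2$, and hence

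$$y_k^2=D^2+\|p_k\|^2-2D(\theta^\top p_k+\xi_k). \tag{18}$$

*Summation over scales.* Fix $j\in\mathcal J$ and condition on all $\eta^{(i)}$ with $i\ne j$. By (18), the first $N_j$ steps are causal functions of the observations $\theta^\top p_k+\eta_k^{(j)}$. We extend these functions to all observation values by taking the positive part in (18). Lemma 2 then applies, and the corresponding weighted loss satisfies $\mathbb EW_j\ge e^{-50}G/2$.

The total weight of any $\lambda_k\ge0$ in $\sum_jW_j$ is at most $2$. Also $K_r\ge D/2V\ge N_j$. By (2) and (12),

$$R^*\ge\tfrac12\sum_{j\in\mathcal J}\mathbb EW_j\ge\tfrac14e^{-50}G\,|\mathcal J|. \tag{19}$$

The assumption on $D$ gives $D/8G\ge256(D/\Delta_D)^{1/4}$. Therefore

$$|\mathcal J|\ge\log_{256}\frac D{2\max\{V,4G\}}-1\ge\frac14\log_{256}\frac D{\Delta_D}-\frac V{4G}.$$

With (19), this yields $G\ln(D/\Delta_D)\le C(R^*+V)$. Combining this with (17) proves the theorem. ∎

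**Corollary 1.** *Let $D\ge10^3n^2\Delta_D$ and $r_0\le r\le D/2$. If $r\ge nV$ or $V\le\sqrt n\,\Delta_D$, then*

$$\inf_{\text{laws}}\ \sup_{\|q\|=D,\ \text{sensors}}\mathbb ER_r=\Theta\left(nV+n^{3/2}\Delta_D\ln\frac D{\Delta_D}\right),$$

*with universal constants. For $n=2,3$, neither of the two extra conditions is needed.*

*Proof.* The assumption on $D$ implies $\epsilon\le10^{-3}n^{-2}$, so Theorems 1 and 3 both apply. If $V\le\sqrt n\,\Delta_D$, then $nV\ln n\le n^{3/2}\Delta_D\ln(D/\Delta_D)$. In the other cases $\Lambda$ is bounded. ∎

**Remark 1.** Suppose that $r\le D/2$ and that the first $D/2V$ steps are persistently exciting, in the sense that $\sum\phi_k\phi_k^\top\succeq\gamma NV^2I$ over every window of $N$ steps. By (12), each window loses at least $(n-1)\gamma NV/2$. For fixed $\gamma>0$ and $N$, the delay is then linear in $D$, even with exact readings.

**Remark 2.** Let $\delta=0$ and $0<\epsilon\le10^{-3}n^{-2}$, and fix $r\ge r_0$. For all large $D$, Theorems 1 and 3 show that the best worst-case ratio of docking time to straight-flight time is

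$$1+\Theta\big(n^{3/2}\epsilon\ln(1/\epsilon)\big).$$

The upper bound remains valid up to $\epsilon=10^{-3}/\sqrt n$ and is polynomial in $n$. The bound of [8] covers every error factor but is exponential in $n$.

## V. CONCLUSION

We have determined the order of the time lost in docking at a distant static target with exact odometry and bounded distance errors. The only gap is a factor $\ln n$ in the sampling term for small docking radii. Least squares with resetting attains this order when the probing follows (4), and randomization cannot improve it. With additive errors, the delay grows logarithmically with the initial distance in the worst case, while it can be kept bounded in expectation for bounded i.i.d. zero-mean errors.

The sharp coefficient of the logarithm is open, even in the plane. Other open problems are the effect of odometry drift, the exact order of the delay under independent errors, and the gain from cooperation among several agents.
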